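\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\newcommand{\ol}{\overline}
\newcommand{\s}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{All models of a Boolean 2-CNF:\\ Linear delay per row and guaranteed compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
{\bf Abstract. }{\sl Let a poset and a graph $G$ be given on the same $w$-element set. Wild's algorithm A-I-I partitions the $G$-independent ideals into $R$ rows with don't-care symbols in time $O(Rw^3)$. We output the same partition, or a coarser one, with delay $O(w)$, using $O(w^3)$ preprocessing time and space. Within the same bounds, other pivots guarantee $R\le 3^{w/3}$ and $R\le\gamma^{O(\log w)}$, where $\gamma$ is the least number of terms in a DNF for the family. In the worst case no algorithm can improve the first guarantee, or the order of the exponent in the second. These results extend to the models of an arbitrary 2-CNF.}
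\end{quote}

\section{Introduction}

A {\it Boolean 2-CNF} $F$ in the variables $x_1,\dots,x_w$ is a conjunction of distinct clauses with at most two literals each. Its set of models is $Mod(F)$. A {\it 012-row} is a word of length $w$ over $\{0,1,2\}$. It stands for the set of bitstrings obtained by replacing each 2 with 0 or 1. For example, the nine models of
$$(\ol{x}_1\vee\ol{x}_4)\wedge(\ol{x}_2\vee\ol{x}_4)\wedge(\ol{x}_3\vee\ol{x}_4)$$
form the set $(2,2,2,0)\uplus(0,0,0,1)$. Branching on $x_4$ finds these two rows, whereas branching on $x_1,x_2,x_3$ in turn yields four. A method that partitions $Mod(F)$ into rows thus has two costs: the time per row, and the number $R$ of rows.

Feder [F] lists the models one at a time with delay $O(w)$, so without compression. Wild [W1] reduces the problem to listing those ideals of a poset $(W,\le)$ which are independent in a graph $G$ on $W$. His main theorem says that the algorithm {\tt All-Independent-Ideals} (A-I-I) partitions these ideals into $R$ rows in time $O(Rw^3)$. It gives no delay bound and no bound on $R$. The recent article [W2] applies the theorem in this form.

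We improve it in two respects. Both algorithms are deterministic and use $O(w^3)$ preprocessing time and $O(w^3)$ space, on a RAM with words of $O(\log w)$ bits.

First, the partition of A-I-I, or a coarser one, can be output with {\it delay $O(w)$} (Theorem 1). The total time drops from $O(Rw^3)$ to $O(w^3+Rw)$. For rows written out in full this delay is optimal. The difficulty is to recognize the don't-cares, since checking that the remaining variables are pairwise unconstrained seems to take $w^2$ steps. We let the finished part of the search tree do most of this checking.

Second, other pivots give the same delay together with {\it guaranteed compression} (Theorem 2). Let $N$ be the number of independent ideals. Let $\gamma$ be the least number of 012-rows, disjoint or not, whose union is the family of these ideals. For every fixed $\delta>0$ there are $\varepsilon>0$ and an algorithm which achieves
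$$R\le 3^{w/3},\qquad R\le\gamma^{O(\log w)},\qquad\mbox{and}\qquad R\le N^{1-\varepsilon}\ \mbox{ whenever }N\ge 2^{\delta w}.$$
A-I-I violates all three. The first bound, and the order of the exponent in the second, are best possible in the worst case. By the third, the algorithm is exponentially faster than any one-by-one enumeration on every instance with $N\ge 2^{\delta w}$.

Section 2 introduces pivot trees and places A-I-I among them. Sections 3 and 4 prove the two theorems. Section 5 carries the delay and the first two guarantees over to all 2-CNFs; the third needs the absence of equivalent variables. Section 6 discusses related work, in particular that of Jain and Seshadhri [JS], who treat graphs without a poset in quadratic time per node. Our results are theoretical, and we report no experiments.

\section{Compressing with pivot trees}

Until Section 5 we fix a poset $(W,\le)$ and a graph $G$ on $W$. A {\it model} is a $G$-independent ideal, viewed as a set or as a bitstring. Put $a\dn=\{b: b\le a\}$ and $a\up=\{b:b\ge a\}$. Call $a$ {\it doomed} if $a\dn$ is not $G$-independent. Doomed elements are 0 in every model. We delete them, so that $|W|\le w$, and we assume $w\ge2$.

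{\bf 2.1} For $a\ne b$, call a pattern of values $(x_a,x_b)$ {\it missing} if no model shows it. The pattern $(0,0)$ is never missing, $(0,1)$ is missing iff $a<b$, and $(1,1)$ is missing iff $a\dn\cup b\dn$ is not $G$-independent. Hence each pair has at most one missing pattern, and the models are exactly the bitstrings without missing patterns.

Let $\Gamma$ be the graph whose edges are the pairs with a missing pattern. Unless another graph is named, the words {\it neighbor, degree, isolated} and {\it anticlique} (independent set) refer to $\Gamma$ or to the induced subgraph under discussion.

A {\it literal} $(a,i)$ is the statement $x_a=i$. Write $(a,i)\Ra(b,j)$, and say that $(a,i)$ {\it forces} $(b,j)$, if the pattern $x_a=i,\ x_b=1-j$ is missing. As no pair has two missing patterns, $\Ra$ is a strict partial order on the literals. Let $NH_i(a)$ be the set of variables forced by $(a,i)$. The neighborhood of $a$ is $NH_0(a)\uplus NH_1(a)$, and adding $a$ gives $NH[a]$. By contraposition,
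\begin{equation}\label{sep}
b\in NH_{1-i}(a)\quad\mbox{implies}\quad (b,j)\Ra(a,i)\ \mbox{ for some } j.
\end{equation}
We say that $a$ {\it separates} $b$ and $c$ if one of them is in $NH_0(a)$ and the other is in $NH_1(a)$. Then $b$ and $c$ are adjacent by (\ref{sep}). The {\it skeleton} $\Sigma$ consists of the edges of $\Gamma$ whose ends are not separated by any vertex. Boolean matrix products and a scan of all triples yield these objects in time $O(w^3)$.

A partial assignment is {\it legal} if it shows no missing pattern. It is {\it closed} if moreover it contains every literal that it forces.

{\bf Lemma 1:} {\it Adding all forced literals to a legal assignment gives a closed one, its closure. If $\sigma$ is closed and $U$ is its set of unassigned variables, then the models extending $\sigma$ are the unions $\sigma\cup\tau$, where $\tau$ is a legal assignment to all of $U$. In particular, every legal assignment extends to a model.}

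{\it Proof.} If two literals of the closure were opposite or formed a missing pattern, then by transitivity two original literals would form a missing pattern. A missing pattern between $\sigma$ and $\tau$ would mean that $\sigma$ forces a variable in $U$. For the last claim take $\tau=0$. $\square$

{\bf 2.2} Each node of a {\it pivot tree} carries a closed assignment $\sigma$, and we name the node by its set $U$ of unassigned variables. The root is $W$. If $U$ is an anticlique then it is a leaf, and its row is $\sigma$ with 2's on $U$. Otherwise one chooses a {\it pivot} $p\in U$ which is not isolated in $U$. The children carry the closures of $\sigma\cup\{(p,i)\}$, so they are
$$U_i=U\sm(\{p\}\cup NH_i(p))\qquad(i=0,1).$$
By Lemma 1 the rows at the leaves partition the set of models. Let $T(U)$ be the number of leaves in the subtree of $U$. For any linear order on $W$, the {\it fixed-order tree} takes as pivot the first non-isolated vertex of $U$.

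As a toy example take the one in [W1]. The poset has $1<8$, $2<6$, $2<7$, $3<5$, $3<7$, and $G$ has the edges $23,34,47,57,68$. The element 7 is doomed. The skeleton has the edges $18,26,35,23,34,68$, and $\Gamma$ also has $25,36,45,56$. For instance 3 separates 5 and 4, since $NH_0(3)=\{5\}$ and $NH_1(3)=\{2,4,6\}$. The order $3,4,5,6,8,1,2$ gives the five rows found in [W1].

\begin{center}
\begin{tabular}{l|c|c}
values of the pivots & leaf & row\\ \hline
$x_3=0,\ x_6=0,\ x_8=0$ & $\{1,2,4\}$ & $(2,2,0,2,0,0,0,0)$\\
$x_3=0,\ x_6=0,\ x_8=1$ & $\{2,4\}$ & $(1,2,0,2,0,0,0,1)$\\
$x_3=0,\ x_6=1$ & $\{1,4\}$ & $(2,1,0,2,0,1,0,0)$\\
$x_3=1,\ x_8=0$ & $\{1,5\}$ & $(2,0,1,0,2,0,0,0)$\\
$x_3=1,\ x_8=1$ & $\{5\}$ & $(1,0,1,0,2,0,0,1)$
\end{tabular}

{\sl Table 1: The leaves of a fixed-order tree}
\end{center}

{\bf 2.3} Call $Y\s W$ {\it convex} if it contains every vertex that separates two of its members. Equivalently, for each $a\notin Y$ one of $NH_0(a),NH_1(a)$ misses $Y$. The unassigned set of a closed assignment is convex, and so is any intersection of convex sets. For a fixed order, the recursion in 2.2 defines $T(X)$ for every $X\s W$.

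{\bf Lemma 2:} {\it Let $Y$ be convex.

(i) A vertex of $Y$ with a neighbor in $Y$ has a $\Sigma$-neighbor in $Y$.

(ii) For a fixed order, $Y\s X$ implies $T(Y)\le T(X)$.}

{\it Proof.} (i) Let $(b,j)\Ra(c,k)$ with $b,c\in Y$, and take a longest $\Ra$-chain between these literals. Its second variable is $c$ or separates $b$ and $c$, so it lies in $Y$. No vertex separates it from $b$. Otherwise (\ref{sep}) and the uniqueness of missing patterns would lengthen the chain.

(ii) Induct on $|X|$. If $X$ is an anticlique, both sides are 1. Otherwise let $q$ be the pivot of $X$. Each $Y\cap X_i=Y\cap W_i$, where $W_i=W\sm(\{q\}\cup NH_i(q))$, is convex. If $q\notin Y$, then $Y\s X_i$ for some $i$. If $q$ is an isolated vertex of $Y$, then $T(Y)=T(Y\cap X_0)$. In the remaining case $q$ is also the pivot of $Y$, and $T(Y)=T(Y\cap X_0)+T(Y\cap X_1)$. Induction settles each case. $\square$

{\bf 2.4} We recall A-I-I from [W1, 2.4], for which the doomed elements are kept. The elements are numbered along a linear extension. One starts with a row that has 2's on an initial segment $\{1,\dots,j\}$, all of whose subsets are models, and blanks elsewhere.\footnote{The general description in [W1] has $j=0$, and its worked example has $j=2$. We cover both.} Let $k$ be the first blank of a row $r$. One forms $r'$ by writing 0 on $k\up$. If $Y=k\dn\cup ones(r)$ is $G$-independent, one also forms $r''$ by writing 1 on $Y$, and 0 on $b\up$ for each $G$-neighbor $b$ of $Y$. If both $r'$ and $r''$ differ from $r$ only at $k$, they are merged by writing 2 at $k$.

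{\bf Lemma 3:} {\it Every final row of A-I-I is contained in a row of the fixed-order tree for the order $j+1,\dots,w,1,\dots,j$. If no element is doomed, the two partitions coincide.}

{\it Proof.} In each partial row the ones form a model, and the zeros form an up-set containing all $G$-neighbors of the ones. On the non-doomed elements they therefore form a closed assignment $\sigma$, with unassigned set $U$, say. If $k$ is doomed, only $r'$ arises and only doomed positions change. Otherwise $Y$ is $G$-independent, because $k\dn$ contains no zero. Then $r'$ and $r''$ carry the closures of $\sigma\cup\{(k,0)\}$ and $\sigma\cup\{(k,1)\}$.

If $k$ is not isolated in $U$, these rows are not merged. Inductively, all members of $U$ among $j+1,\dots,k-1$ are thus isolated, and $k$ is our pivot as well. If $k$ is isolated, A-I-I writes a 2, unless changes at doomed positions prevent the merger. Such an extra split has no effect on our later pivots. Finally, $\{1,\dots,j\}$ is an anticlique, so $U$ is an anticlique once no blank is left. $\square$

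\section{Spending linear time per row}

Call $p\in U$ {\it peripheral} in $U$ if one of $NH_0(p),NH_1(p)$ misses $U$. The children for a peripheral pivot are $U-p$ and $U\sm NH[p]$. We treat two scenarios at once, each with its own graph $K$.

\begin{itemize}
\item[(F)] The tree is a fixed-order tree. Put $K=\Sigma$.
\item[(P)] Every pivot is peripheral, and can be chosen in time $O(w)$ once the numbers $d_i(y)=|NH_i(y)\cap U|$ are known for all $y\in U$. Put $K=\Gamma$.
\end{itemize}

In neither scenario does the pivot of $U$ separate the ends of a $K$-edge in $U$. Consequently:
\begin{equation}\label{surv}
\mbox{Every $K$-edge in $U$ that avoids the pivot lies in at least one child.}
\end{equation}

{\bf 3.1} We traverse the tree depth-first. On entering a node $U$ we hold its assignment and an inclusion-maximal matching $M(U)$ of $K[U]$. By Lemma 2(i), $U$ is a leaf iff $M(U)=\emptyset$. A child inherits all edges of $M(U)$ that it contains, and then receives new edges until its matching is maximal.

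Each end $u$ of a matching edge has a list of $K$-neighbors of $u$, which includes all those in $U$. The two lists are built in time $O(w)$ when the edge is new. They are copied if both children inherit the edge, and otherwise they are handed on.

Put $m(U)=|M(U)|$. By (\ref{surv}), at each inner node at most one matching edge is inherited by neither child. At the leaves no edge is left. So if $n(U)$ counts the new edges and the duplications at all inner nodes of the subtree of $U$, then
\begin{equation}\label{credit}
m(U)+n(U)\le T(U)-1.
\end{equation}
In particular $m(U)+1\le t(U)$, where $t(U):=\min\{T(U),w\}$.

For a child $C$, let $F_C$ be the set of its {\it freed} vertices. These are the vertices of $C$ that are matched in $M(U)$ to a partner outside $C$. Since $M(U)$ is maximal, each $K$-edge of $C$ that is disjoint from the inherited edges has an end in $F_C$.

We call the child processed first $A$, and the other one $B$. In scenario (F) choose $A$ so that $|F_A|\le|F_B|$. In scenario (P) take $A=U-p$, so that $|F_A|\le1$. The matching edge of a freed vertex either contains $p$ or is inherited by the other child. Hence $|F_A|\le m(B)+1$ and $|F_B|\le m(A)+1$, and in both scenarios
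\begin{equation}\label{freed}
|F_A|\le\min\{t(A),t(B)\},\qquad |F_B|\le t(A).
\end{equation}

After choosing the pivot and handing down the matching, we proceed as follows.

\begin{itemize}
\item[(S1)] For each $u\in F_A$ that is still unmatched in $A$, scan its old list, deleting entries outside $U$. If an unmatched vertex of $A$ turns up, match $u$ to it and stop this scan. Now $M(A)$ is maximal. Process $A$.
\item[(S2)] If $p$ has a partner in $M(U)$ and this partner lies in $B$, match it to an unmatched $K$-neighbor in $B$, if there is one. Then run through $F_B\times(B\sm A)$, matching every $K$-adjacent pair whose members are both unmatched in $B$.
\item[(S3)] Every $K$-edge between unmatched vertices of $B$ now lies in $Z:=A\cap B$. Complete the matching inside $Z$ as in 3.2. Process $B$.
\end{itemize}

The claim in (S3) holds because such an edge has a freed end $u$ other than the partner of $p$. Then $u\in A$ by (\ref{surv}), and (S2) excludes that the other end is in $B\sm A$.

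{\bf 3.2} Since $Z\s A$, the finished subtree of $A$ already holds information on the edges in $Z$. Whenever a node $X$ is finished, we store a record of size $O(w)$. For an inner node it contains the pivot $q$, the lists $L_i=NH_i(q)\cap X$ with their lengths, the list of $K$-neighbors of $q$ in $X$, and pointers to the children's records. Only the latest $2w^2$ records are kept.

If $T(A)>w^2$, we carry out (S3) by testing all pairs in $Z$. Otherwise all records of the subtree of $A$ are available, and we {\it visit} $A$. Let $S$ be the set of currently unmatched vertices of $Z$; it shrinks as $M(B)$ grows. Visiting a leaf does nothing. To visit an inner node $X$ with pivot $q$, write $\{i,j\}=\{0,1\}$ with $|L_i|\le|L_j|$.

\begin{itemize}
\item[(V1)] If $q\in S$ and both $L_i$ and $L_j$ miss $S$, visit only $X_j$.
\item[(V2)] Otherwise do the following. If $q\in S$, {\it probe}: scan the $K$-neighbors of $q$ in $X$ for a member of $S$, and match $q$ to it if there is one. Next, whether or not there was a probe, visit $X_i$ if $L_i$ misses $S$. Failing that, visit $X_j$ if $L_j$ misses $S$. If both lists meet $S$, {\it fork}: visit both children.
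\end{itemize}

Every scan stops at the first member of $S$. A visit is {\it dear} if it involves a probe or a fork. If the number of dear visits reaches $w$, we abandon the search and test all pairs in $Z$.

{\bf Lemma 4:} {\it Let $T(A)\le w^2$. The procedure above makes $M(B)$ maximal. Apart from building the lists of new edges, it takes time $O(w+|U\sm B|\,T(B)+t(A)t(B))$.}

{\it Proof.} We show by induction that after visiting $X$ no $K$-edge lies in $S\cap X$. This is clear for leaves. Edges at $q$ are excluded by the condition in (V1) or by the probe. If $L_k$ misses $S$, then all other edges in $S\cap X$ lie in $X_k$. In a fork each of them lies in some child by (\ref{surv}). So $M(B)$ becomes maximal.

Let $e$ be the number of dear visits. Clearly $e<T(A)$. We claim that also $e<T(B)$. In scenario (P) we have $L_i=\emptyset$ and $K=\Gamma$. So there are no forks and every probe succeeds, whence $e\le m(B)<T(B)$.

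In scenario (F) we show that visiting $X$ causes at most $T(Z\cap X)-1$ dear visits in total. If the visit at $X$ is not dear, only one child is visited, and induction and Lemma 2(ii) apply. If it is dear, then $q$ has a neighbor in $Z\cap X$. Moreover $q\in Z$, in a probe because $q\in S$, and in a fork because $Z$ is convex. As $q$ is the first non-isolated vertex of $X$, it is the first one of $Z\cap X$. Thus $T(Z\cap X)=T(Z\cap X_0)+T(Z\cap X_1)$, which completes the induction. Taking $X=A$ gives $e<T(Z)\le T(B)$.

Together with the cutoff this yields $e\le\min\{t(A),t(B)\}$. If the search is abandoned, then $t(A)t(B)=w^2$, which pays for testing all pairs.

At all times $|A\sm S|\le s:=|U\sm B|+2m(B)$. Hence a dear visit costs $O(s+1)$. Any other visit to an inner node costs $O(1+|L_k|)$, where $X_k$ is the child visited next and $L_k$ misses $S$. Since $L_k$ is disjoint from $X_k$, these lists are pairwise disjoint along a downward path, and their total length on it is at most $s$. The visited nodes are covered by $e+1$ downward paths, each with at most $t(A)+1$ nodes. The total cost is therefore $O(w+(e+1)(s+t(A)))$. In view of $m(B)<t(B)$, this is the asserted bound. $\square$

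{\bf 3.3} We now add up the costs.

{\bf Lemma 5:} {\it A subtree with $T$ leaves is processed in time $O(Tw)$. The work at a single node, without the recursive calls, is $O(w^2)$.}

{\it Proof.} We use two sums over the inner nodes $U$ of the subtree:
\begin{equation}\label{sums}
\sum_U\Big(|U\sm A|\,T(A)+|U\sm B|\,T(B)\Big)\le Tw,\qquad \sum_U t(A)t(B)\le 2Tw.
\end{equation}
The first counts each entry of each row at most once, namely at the node where it is assigned. For the second, number the leaves in the order of output. Pair each of the last $t(A)$ leaves below $A$ with each of the first $t(B)$ leaves below $B$. The two numbers in a pair differ by less than $2w$, and the pair determines $U$ as its lowest common ancestor.

{\it Lists.} Building and copying lists, and deleting their entries, cost $O(Tw)$ by (\ref{credit}). Forming the children, the records and the rows costs $O(w)$ per node.

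{\it Steps (S1) and (S2).} An entry that (S1) passes over without deleting it lies in $U\sm A$ or is matched in $A$. Apart from deletions and new lists, the two steps thus cost
$$O\big(w+|F_A|(1+|U\sm A|+m(A))+|F_B|\,|U\sm A|\big).$$
By (\ref{freed}) and (\ref{sums}) this adds up to $O(Tw)$.

{\it Step (S3).} The nodes with $T(A)\le w^2$ are covered by Lemma 4 and (\ref{sums}). Each other node costs $O(w^2)$. There are at most $T/w^2$ of these on each level of the tree, and at most $w$ levels contain inner nodes.

{\it Pivots in scenario (F).} The vertices of $U$ before the parent's pivot are isolated, so the search resumes after that pivot. By Lemma 2(i) and the maximality of $M(U)$, a candidate $y$ is non-isolated iff it has a matched $\Sigma$-neighbor. This test costs $O(1+m(U))=O(t(U))$. There is one successful test per inner node. After a failed test, $y$ is a 2 in all $T(U)$ rows below $U$ and is not tested there again. We charge the test to these entries.

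{\it Pivots in scenario (P).} For $A=U-p$ the numbers $d_i(y)$ are updated in time $O(w)$. For $B$ they are recomputed in time $O(w(1+m(B)))$, since every edge in $B$ has a matched end. The path of first children starting at $B$ removes one vertex per step and ends in an anticlique, so it has at least $m(B)$ inner nodes. These paths are disjoint for different $B$, and so the total is $O(Tw)$.

Finally, at one node the search of 3.2 costs $O(w^2)$ because $e\le w$. All other work at the node consists of $O(w)$ operations of cost $O(w)$. $\square$

{\bf Theorem 1:} {\it Let $(W,\le)$ be a $w$-element poset and $G$ a graph on $W$. In scenarios (F) and (P) the rows of the pivot tree can be output with delay $O(w)$, using $O(w^3)$ preprocessing time and space. In particular, the $G$-independent ideals can be partitioned into $R$ many 012-rows in time $O(w^3+Rw)$, where $R$ is at most the number of rows produced by A-I-I.}

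{\it Proof.} The data of 2.1 and of the root take time $O(w^3)$. Consider any stretch of the traversal during which $k$ rows are produced. Its work belongs to subtrees processed entirely within the stretch, or to the $O(w)$ nodes on the recursion stack at its start or end. By Lemma 5 it has at most $c(w^3+kw)$ steps, for some constant $c$.

Send the rows to a queue of capacity $2w^2$. The preprocessing ends when the queue is full or the traversal is over. After that, each round releases one row and then continues the traversal for $cw$ steps, pausing early if the queue is full. Suppose $h$ rounds have passed since the queue was last full, and the traversal is not over. Then it has run for $chw$ steps and added at least $h-w^2$ rows. So the queue still holds at least $w^2$ rows, and the delay is $O(w)$.

The queue, the records and the recursion stack each take space $O(w^3)$. The last assertion follows from Lemma 3. $\square$

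\section{Choosing pivots that guarantee compression}

The rows of A-I-I can be far too many. Take the trivial partial order and $j=0$ in 2.4. If $G$ is the path $1,2,\dots,w$, then $R$ and $N$ are consecutive Fibonacci numbers. So $R\ge N/2$, and $R$ grows like $1.618^w$. Next let $G$ be a $k$-clique with one pendant vertex at each of its vertices, the pendant vertices being numbered first. Then $R\ge2^k$, although $k+1$ disjoint rows suffice. We now use the freedom of scenario (P) to do better.

{\bf 4.1} Let $d(U)$ be the largest of the numbers $d_i(y)=|NH_i(y)\cap U|$ with $y\in U$, and put $d(\emptyset)=0$.

{\bf Lemma 6:} {\it (i) A vertex attaining $d(U)$ is peripheral in $U$.

(ii) Every non-isolated vertex of $U$ has a neighbor that is peripheral in $U$.

(iii) If $d(U)\le2$, then all degrees in $U$ are at most 2, and the neighbor of any vertex of degree 1 is peripheral.}

{\it Proof.} If $a$ is not peripheral, then (\ref{sep}) gives $d(U)\ge d_i(a)+1$ for both $i$. This proves (i). For $d(U)\le2$ it shows that such an $a$ has exactly two neighbors. They are separated by $a$ and hence adjacent, which proves (iii). For (ii), follow $\Ra$ within $U$ to a literal that forces nothing in $U$. $\square$

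The {\it greedy pivot} of $U$ is defined as follows. If $d(U)\le2$ and some vertex has degree 1, take its neighbor. Otherwise take a vertex attaining $d(U)$. Fix an integer $D\ge3$. A pivot tree is {\it admissible} if each pivot is greedy, or is peripheral of degree at least $D$. By Lemma 6 all its pivots are peripheral.

{\bf Lemma 7:} {\it Let $\beta=3^{1/3}$. If a node $U$ of an admissible tree has $n$ non-isolated vertices, then $T(U)\le\beta^n$.}

{\it Proof.} Induct from the leaves upward. By Lemma 6(iii) there are three cases.

{\it Case 1:} The pivot has degree at least 3. Then $T(U)\le\beta^{n-1}+\beta^{n-4}<\beta^n$.

{\it Case 2:} $d(U)\le2$, and the pivot is the neighbor of a vertex $u$ of degree 1. Then $u$ is isolated in $A$ and absent from $B$. So $T(U)\le2\beta^{n-2}<\beta^n$.

{\it Case 3:} All non-isolated vertices have degree 2. Then $A$ falls under Case 2, and so $T(U)\le2\beta^{n-3}+\beta^{n-3}=\beta^n$. $\square$

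{\bf 4.2} Let $N(U)$ be the number of legal assignments to $U$. By Lemma 1 this is the number of models at the node $U$. For $d\ge2$ define $\lambda_d,\kappa_d\in(1,2)$ by
$$\lambda_d^{-1}+\lambda_d^{-d-1}=1,\qquad \kappa_d^{-2}+2\kappa_d^{-d-1}=1.$$
Then $\lambda_d\to1$ as $d\to\infty$. Also $\kappa_d>\lambda_d$, because $\lambda_d^{-2}+2\lambda_d^{-d-1}=1+\lambda_d^{-d-1}-\lambda_d^{-d-2}>1$. Put $\varepsilon_2=1$ and $\varepsilon_{d+1}=\varepsilon_d\log_2(\kappa_d/\lambda_d)\in(0,1)$.

{\bf Lemma 8:} {\it For $2\le d\le D$, every node $U$ of an admissible tree satisfies}
$$T(U)\le N(U)^{1-\varepsilon_d}\,\lambda_d^{\,\varepsilon_d|U|}.$$

{\it Proof.} Write $n=|U|$. We first show, for the unassigned set $U$ of any closed assignment, that
\begin{equation}\label{many}
d(U)\le d\quad\mbox{implies}\quad N(U)\ge\kappa_d^{\,n}.
\end{equation}
An anticlique has $N(U)=2^n$. Otherwise Lemma 6 provides adjacent peripheral vertices $p,u$, and both have degree at most $d$. Splitting on $p$ and then on $u$, we get by induction
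$$N(U)=N(U\sm NH[p])+N(U\sm NH[u])+N(U-p-u)\ge2\kappa_d^{\,n-d-1}+\kappa_d^{\,n-2}=\kappa_d^{\,n}.$$

For $d=2$ the lemma follows from Lemma 7, since $\beta^{-1}+\beta^{-3}>1$ gives $\beta<\lambda_2$. To pass from $d$ to $d+1\le D$, write $\lambda=\lambda_{d+1}$ and $\varepsilon=\varepsilon_{d+1}$, and induct on $n$. If $d(U)\le d$, then the claim for $d$, together with (\ref{many}) and $N(U)\le2^n$, gives
$$T(U)/N(U)\le(\lambda_d/\kappa_d)^{\varepsilon_dn}=2^{-\varepsilon n}\le(\lambda^n/N(U))^{\varepsilon}.$$
Otherwise the pivot has degree at least $d+1$. H\"older's inequality then yields
$$T(U)\le N(A)^{1-\varepsilon}\lambda^{\varepsilon(n-1)}+N(B)^{1-\varepsilon}\lambda^{\varepsilon(n-d-2)}\le N(U)^{1-\varepsilon}(\lambda^{n-1}+\lambda^{n-d-2})^{\varepsilon},$$
and the last bracket equals $\lambda^n$. $\square$

{\bf 4.3} To compare $R$ with $\gamma$ we use the number $\mu(X)$ of maximal anticliques of $\Gamma[X]$. It is monotone in $X$, because distinct maximal anticliques of a subset extend to distinct ones of $X$. Exactly $\mu(X\sm NH[v])$ of them contain a given $v\in X$, and the others are maximal in $X-v$. Hence $\mu(X)\le2\mu(X-v)$. We need the following auxiliary estimate.

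{\bf Lemma 9:} {\it $\mu(W)\le\gamma^2$.}

{\it Proof.} Fix $\gamma$ rows whose union is the set of models. For each such row $r$, let $V_r$ consist of the positions of its 2's and the maximal elements of $ones(r)$. A maximal anticlique $I$ is the set of maximal elements of the ideal it generates, and this ideal is a model. If the model lies in $r$, then $I\s V_r$. So it suffices to show $\mu(V_r)\le\gamma$.

Let $y$ be the model $ones(r)$. Changing $y$ at one position of $V_r$ gives a model. So the missing pattern of an edge inside $V_r$ differs from $y$ at both ends. Put $\Delta(x)=\{v\in V_r:x_v\ne y_v\}$. By Lemma 1, as $x$ ranges over the models, $\Delta(x)$ ranges over exactly the anticliques in $V_r$. A row containing $x$ and $x'$ also contains some $x''$ with $\Delta(x'')=\Delta(x)\cup\Delta(x')$. Hence each of the $\gamma$ rows accounts for at most one maximal anticlique of $V_r$. $\square$

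By [TIAS], the maximal anticliques of a graph with at most $w$ vertices can be listed in space $O(w^2)$ and in total time $O(w^3)$ times their number. We run this listing in the background, and we depart from the greedy pivots only if it finishes before they do.

Certain nodes are {\it tasks}, the root being one. At a task $U$ we traverse the subtree with greedy pivots. After each row we spend $w$ steps on listing the maximal anticliques of $U$ and on counting how many contain each vertex. If the subtree is finished first, the listing is dropped.

If the listing is finished first, the task has produced $O(w^2\mu(U))$ rows. We now know the set $P$ of vertices that lie in more than half of the maximal anticliques of $U$. Note that $P$ is an anticlique. The nodes below $U$ that have not been entered form at most $w$ subtrees. In each of them, along the path of first children from its root to a leaf, we use this rule at every inner node $X$:

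\begin{quote}
Let $p$ be the greedy pivot of $X$, and let $u$ be a peripheral neighbor of $p$ in $X$. If $p\in P$ and $u$ has degree at least $D$ in $X$, the pivot is $u$. Otherwise it is $p$.
\end{quote}

The second child of each such $X$ becomes a new task. The resulting tree is admissible.

{\bf Lemma 10:} {\it Each new task $B$ satisfies $\mu(B)\le\eta\,\mu(U)$, where $\eta=1/(1+2^{2-D})<1$.}

{\it Proof.} If the pivot $v$ of $X$ is not in $P$, then $\mu(B)\le\mu(U\sm NH[v])\le\mu(U)/2$. Otherwise the pivot is $p$, and $u$ has degree less than $D$ in $X$. As $p,u\notin B$, the set $NH[u]$ has at most $D-2$ vertices in $B$. No anticlique contains both $p$ and $u$, so
$$\mu(B)\le2^{D-2}\mu(X\sm NH[u])\le2^{D-2}\big(\mu(X)-\mu(B)\big).$$
It remains to use $\mu(X)\le\mu(U)$. $\square$

{\bf Theorem 2:} {\it For every fixed $\delta>0$ there are $\varepsilon>0$ and an algorithm with the following properties. Given a $w$-element poset and a graph $G$ on it, the algorithm partitions the $N$ many $G$-independent ideals into $R$ many 012-rows. It has delay $O(w)$ and uses $O(w^3)$ preprocessing time and space. Moreover,

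(a) $R\le3^{w/3}$;

(b) $R\le\gamma^{O(\log w)}$, with an implied constant depending only on $\delta$;

(c) $R\le N^{1-\varepsilon}$ whenever $N\ge2^{\delta w}$.}

{\it Proof.} Choose $D\ge3$ with $\lambda_D\le2^{\delta/2}$, and use the pivots just described. Each is found in time $O(w)$ from the numbers $d_i(y)$ and the stored set $P$, so scenario (P) applies. The background listing adds $O(w)$ time per row. At most one listing is active at a time, and each task on the stack stores one set $P$. Thus the bounds of Theorem 1 persist.

Lemma 7 gives (a). If $N\ge2^{\delta w}$, then $\lambda_D^{\,w}\le\sqrt N$, and Lemma 8 gives (c) with $\varepsilon=\varepsilon_D/2$.

For (b) put $\mu=\mu(W)$. If $\mu=1$, then $W$ is an anticlique and $R=1$. Let $\mu\ge2$. By Lemma 10 the tasks are nested to depth at most $h=\log\mu/\log(1/\eta)$. Each task creates at most $w^2$ new tasks and has $O(w^2\mu)$ rows outside of them. Hence $R=O(w^{2h+2}\mu)\le\mu^{O(\log w)}$, and Lemma 9 finishes the proof. $\square$

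One can also run the algorithms of Theorems 1 and 2 alternately, row by row and without output, and then rerun the one that ends first. This gives up the delay bound. In return one obtains, in total time $O(w^3+Rw)$, a partition that satisfies (a), (b), (c) and has no more rows than that of A-I-I.

{\bf 4.4} The following lower bounds hold for every partition into rows, however it is computed. Both use the trivial partial order, so that $\Gamma=G$.

{\bf Proposition:} {\it (i) If $G$ consists of $w/3$ disjoint triangles, then $R\ge3^{w/3}$.

(ii) If $G$ consists of $k$ disjoint copies of the complete bipartite graph $K_{m,m}$ with $m\ge2k$, then $\gamma=2^k$ and $R\ge\gamma^{(\log_2w)/5}$.}

{\it Proof.} A row is closed under unions, so it contains at most one maximal anticlique. This gives (i). In (ii) it gives $\gamma=2^k$, since the subsets of each maximal anticlique form a row.

Now fix a partition into $R$ rows in (ii). Form $Q$ by choosing one vertex from each of the $2k$ sides, uniformly and independently. There are $3^k$ anticliques in $Q$, and the $2^k$ of size $k$ lie in distinct rows. As the rows are disjoint, one such anticlique $I$ lies in a row $r$ with at most $(3/2)^k$ subsets of $Q$. All sets between $ones(r)$ and $I$ belong to $r$. Hence $ones(r)\s Q$ and $|ones(r)|\ge k-k\log_2(3/2)>0.4k$.

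A fixed set of more than $0.4k$ vertices lies in $Q$ with probability at most $m^{-0.4k}$. Therefore $R\ge m^{0.4k}$. Finally $m^2\ge2km=w$, so $R\ge w^{k/5}$. $\square$

\section{Passing to arbitrary 2-CNFs}

{\bf 5.1} We use the reduction in [W1, Sections 4 and 5], which takes time $O(w^3)$. It decides whether $F$ is satisfiable. If so, it switches variables to obtain a Horn formula, and contracts the strong components. The outcome is a division of the non-constant variables into {\it classes}, together with a poset and a graph on the set of classes. The independent ideals correspond bijectively to the models of $F$. Each variable is a fixed copy, or a fixed negation, of the bit of its class.

Call a class {\it large} if it has at least two variables. A row for the classes that has 2's at $h$ large classes expands into $2^h$ rows for $F$, one for each choice of these $h$ bits. We must check that the expansion respects our bounds. Let $\gamma(F)$ be the least number of terms in a DNF for $F$.

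{\bf Theorem 3:} {\it The models of any satisfiable 2-CNF $F$ with $w$ variables can be partitioned into $R$ many 012-rows with delay $O(w)$, using $O(w^3)$ preprocessing time and space, in such a way that $R\le3^{w/3}$ and $R\le\gamma(F)^{O(\log w)}$. If no two non-constant variables are always equal or always opposite, then (c) of Theorem 2 can be achieved at the same time.}

{\it Proof.} Apply Theorem 2 to the classes and expand its rows. Each expanded row costs $O(w)$. The last claim is clear, since under its hypothesis no class is large.

Two models that differ on a large class lie in no common row contained in $Mod(F)$. So $2^h\le\gamma(F)$ for each expansion. Projecting a DNF for $F$ onto one variable per class shows that the instance on the classes has $\gamma\le\gamma(F)$. Hence $R\le\gamma(F)^{1+O(\log w)}$.

For the bound $3^{w/3}$ we refine Lemma 7. At a node $U$, give a non-isolated class the factor $\beta^2$ if it is large, and $\beta$ otherwise. Give an isolated class the factor 2 if it is large, and 1 otherwise. Let $\Phi(U)$ be the product of the factors. No factor grows on passing to a child, since $2<\beta^2$. At the root $\Phi\le\beta^w$. We claim that at most $\Phi(U)$ expanded rows arise below $U$. At a leaf equality holds. Otherwise we bound the number of these rows, divided by $\Phi(U)$, in the three cases of Lemma 7.

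In Case 1 the ratio is at most $\beta^{-1}+\beta^{-4}<1$. In Case 2 it is at most $2\beta^{-2}$ if $u$ is not large, and at most $2\beta^{-3}+\beta^{-3}=1$ if $u$ is large. In Case 3 it is at most $\beta^{-1}+\beta^{-4}$ if $NH[p]\cap U$ contains a large class. If not, the only vertices of degree 1 in $A$ are the two neighbors of $p$, and neither is large. The ratio is then at most $\beta^{-1}\cdot2\beta^{-2}+\beta^{-3}=1$. $\square$

{\bf 5.2} The hypothesis for (c) cannot be dropped. The formula $(x_1\leftrightarrow x_2)\wedge(x_3\leftrightarrow x_4)\wedge\cdots$ has $2^{w/2}$ models, and each needs a row of its own.

\section{Related methods in brief}

{\bf 6.1} Apart from [W1], the closest work is the succinct clique tree of Jain and Seshadhri [JS]. After complementing the graph, its leaves are disjoint 012-rows for the case of a trivial poset. It is built in time $O(\alpha^2)$ per node, where $\alpha\le w$ is the degeneracy of the graph whose cliques are encoded. Using [TTT], they bound their recursion on $s$ vertices by $O(3^{s/3})$. So for graphs alone, (a) of Theorem 2 was known up to a constant factor, with quadratic instead of linear work per node. Their method needs only linear space, and it profits from small $\alpha$.

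The number $3^{w/3}$ and the triangles in 4.4 go back to Moon and Moser [MM]. Talebanfard [T] showed that a 2-CNF has at most $(1+o(1))3^{w/3}$ prime implicants. These cover the models, but in general they overlap.

{\bf 6.2} Several ingredients are borrowed. The structure in 2.1 is a poset with inconsistent pairs [AOS], or a poc set [R]. The words ``convex'' and ``peripheral'' come from the theory of the associated median graphs. Certifying a clique by means of other checks is reminiscent of the test for perfect elimination orderings in [RTL]. Turning amortized time into delay by a queue is standard; see [CS].

The induction over the degree in Lemma 8 follows the spirit of the piecewise analyses for \#2-SAT in [DJW]. Obtaining quasi-polynomial decision trees by repeatedly discarding a fixed share of the terms is an idea of Ehrenfeucht and Haussler [EH]. The point of 4.3 is to achieve this within linear delay, without being given a DNF, and without losing (a) and (c).

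{\bf 6.3} The Proposition shows that the exponent in (b) has the right order as a bound in terms of $\gamma$. It leaves open whether one can achieve, in polynomial time per row, a number of rows that is polynomial in $w$ and in the size of the smallest {\it disjoint} representation.

\section{References}

\begin{enumerate}
\item[\bf AOS] F. Ardila, M. Owen, S. Sullivant, Geodesics in CAT(0) cubical complexes, Advances in Applied Mathematics 48 (2012) 142--163.
\item[\bf CS] F. Capelli, Y. Strozecki, From amortized to worst case delay in enumeration algorithms, arXiv:2108.10208.
\item[\bf DJW] V. Dahll\"of, P. Jonsson, M. Wahlstr\"om, Counting models for 2SAT and 3SAT formulae, Theoretical Computer Science 332 (2005) 265--291.
\item[\bf EH] A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, Information and Computation 82 (1989) 231--246.
\item[\bf F] T. Feder, Network flow and 2-satisfiability, Algorithmica 11 (1994) 291--319.
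\item[\bf JS] S. Jain, C. Seshadhri, The power of pivoting for exact clique counting, WSDM 2020, arXiv:2001.06784.
\item[\bf MM] J.W. Moon, L. Moser, On cliques in graphs, Israel Journal of Mathematics 3 (1965) 23--28.
\item[\bf R] M. Roller, Poc sets, median algebras and group actions, arXiv:1607.07747.
\item[\bf RTL] D.J. Rose, R.E. Tarjan, G.S. Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM Journal on Computing 5 (1976) 266--283.
\item[\bf T] N. Talebanfard, On the structure and the number of prime implicants of 2-CNFs, arXiv:1408.2662.
\item[\bf TIAS] S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa, A new algorithm for generating all the maximal independent sets, SIAM Journal on Computing 6 (1977) 505--517.
\item[\bf TTT] E. Tomita, A. Tanaka, H. Takahashi, The worst-case time complexity for generating all maximal cliques and computational experiments, Theoretical Computer Science 363 (2006) 28--42.
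\item[\bf W1] M. Wild, Compression with wildcards: All models of a Boolean 2-CNF, arXiv:1208.2559.
\item[\bf W2] M. Wild, Compression with wildcards: The maximum anticliques of K\"onig-Egarv\'ary graphs, arXiv:2611.26786.
\end{enumerate}

\end{document}
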